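\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\va}{\pmb{a}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\Hn}{\mathcal{H}_n}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{A Short Proof of Low-Rank Matrix Recovery\\
from Heavy-Tailed Quadratic Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Li showed that two convex programs recover every approximately
rank-$r$ Hermitian (respectively, positive semidefinite) $n\times n$ matrix
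from $\mathcal{O}(rn)$ quadratic samples, as soon as the sampling vectors
have independent, nondegenerate entries with $4+\delta$ moments. Their proof
rests on deep results about heavy-tailed sample covariance matrices.

We give a short proof that uses no theorem on random matrices. The covariance
results are replaced by one application of the Sherman--Morrison formula and
Chebyshev's inequality, and both programs are handled by a single $\ell_1$
lower bound. The conclusions become slightly stronger. The numerical constants
do not depend on $\delta$, the semidefinite program fails with exponentially
small probability, and four moments suffice for identically distributed
entries.
\end{abstract}

\section{Introduction}

Phase retrieval, quantum state tomography and covariance sketching all ask for
a low-rank matrix to be reconstructed from a few values of its quadratic form.
Let $\Hn$ be the space of complex Hermitian $n\times n$ matrices. An unknown
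$M_0\in\Hn$ is observed through
\begin{equation}\label{eq:model}
y=\mA(M_0)+\omega,\qquad \mA(M)=(\va_k^*M\va_k)_{k=1}^m,
\end{equation}
where $\va_1,\dots,\va_m\in\C^n$ are random and $\omega\in\mathbb{R}^m$ is
noise. Given a bound $\eta\ge\|\omega\|_{\ell_q}$, one estimates $M_0$ by
solving
\begin{equation}\label{eq:nuclear}
\min_{M\in\Hn}\|M\|_*\quad\text{subject to}\quad
\|\mA(M)-y\|_{\ell_q}\le\eta .
\end{equation}
If $M_0\succeq0$, no such bound is needed, and one can solve
\begin{equation}\label{eq:psd}
\min_{M\in\Hn}\|\mA(M)-y\|_{\ell_q}\quad\text{subject to}\quad M\succeq0 .
\end{equation}

For Gaussian and sub-Gaussian vectors these programs are well understood, both
in rank one \cite{CSV,CL,DH,KS} and in general rank \cite{CZ,CCG,KRT,KKRT}.
Huang and Li \cite{HL} reached the optimal sample size $m=\mathcal{O}(rn)$ with
only $4+\delta$ moments. They verify the rank null space property of
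\cite{KKRT} by Mendelson's small ball method \cite{KM,Tropp}. The small ball
probability is estimated through decoupling and the inequalities of Rosenthal,
Khintchine--Kahane and Paley--Zygmund. The hardest ingredient is the bound
\begin{equation}\label{eq:goal}
\E\Big\|\sum_{k=1}^m\varepsilon_k\va_k\va_k^*\Big\|_{op}
=\mathcal{O}(\sqrt{mn})
\end{equation}
for random signs $\varepsilon_k$. They derive it from Tikhomirov's covariance
theorem \cite{Tik}, in the form given in \cite{JMSW}, and from a matrix
Rosenthal inequality \cite{JMSW}. For \eqref{eq:psd} they must also control the
condition number of $\sum_k\va_k\va_k^*$. This raises a question:
\begin{itemize}
\item[]\textbf{\textit{Does recovery from heavy-tailed quadratic samples have
a direct proof, independent of the theory of covariance estimation?}}
\end{itemize}

We show that it does. The proof has three ingredients.

The first is an elementary proof of \eqref{eq:goal} that uses only the mean and
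variance of $\va^*M\va$. We follow a smoothed largest eigenvalue as the
summands are added one at a time. Such arguments originate with Batson,
Spielman and Srivastava \cite{BSS}. Srivastava and Vershynin \cite{SV} applied
them to sample covariance matrices and obtained an error $(n/m)^c$ with
$c<1/2$, whereas \eqref{eq:goal} corresponds to $c=1/2$. More delicate versions
give sharp results asymptotically \cite{CT} and for sub-Gaussian vectors
\cite{WL}. Our potential is the dual form of the $\ell_{1/2}$ regularizer of
Allen-Zhu, Liao and Orecchia, and the update inequality \eqref{eq:update} is
essentially the one behind \cite[Theorem~3.2]{ALO}. What we add is that the
random sign cancels the first-order term, and that Chebyshev's inequality
disposes of the steps at which the update inequality is unavailable. No barrier
shifts have to be constructed.

The second ingredient is a lower bound on $\E|\va^*M\va|$, obtained by pairing
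the quadratic form with an explicit test function. It leads directly to a lower
bound on $\|\mA(M)\|_{\ell_1}$, of the type used in \cite{CSV,CZ,CCG}.

The third is to normalize $M$ by the $L_2$ norm of $\va^*M\va$. It is known
that positivity can replace nuclear norm minimization when the measurements
control the trace \cite{CL,DH,KKRT}. Since this $L_2$ norm dominates $|\Tr M|$,
program \eqref{eq:psd} needs no separate probabilistic argument.

Beyond elementary inequalities, we import only two textbook facts about
independent random variables, which are stated in Section~\ref{sec:tools}.

We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the nuclear,
Frobenius and operator norms, and $\|X\|_{L_p}=(\E|X|^p)^{1/p}$. The matrix
$M^r$ retains $r$ eigenvalues of $M$ of largest modulus, and $M^{r,c}=M-M^r$.
The symbols $\varepsilon,\varepsilon_k$ denote uniform signs, independent of
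each other and of everything else.

Section~\ref{sec:main} states the theorems and Section~\ref{sec:proof} proves
them. Sections~\ref{sec:design} and~\ref{sec:pr} deduce the two further results
of \cite{HL}, on $4$-designs and on phase retrieval.

\section{Main Results}\label{sec:main}

The hypotheses are those of \cite{HL}. Let $\delta>0$, $q\ge1$ and
$1\le r\le n$. The vectors $\va_k$ are independent copies of
$\va=(a_1,\dots,a_n)^\top\in\C^n$, whose entries are independent and satisfy
$\E a_i=0$, $\E|a_i|^2=1$. With $\alpha_p=\max_i\E|a_i|^p$, we assume
\begin{equation}\label{eq:hyp}
\alpha_{4+\delta}<\infty,\qquad \beta=\min_i\E|a_i|^4>1,\qquad
\gamma=\max_i|\E a_i^2|<1 .
\end{equation}
Put $\zeta=\min\{\beta-1,1-\gamma^2\}\in(0,1]$ and
\[
f=\frac{\alpha_{4+\delta}^{\frac{32+12\delta}{(4+\delta)\delta}}}
{\zeta^{3+8/\delta}},\qquad
g=\frac{\zeta^{1+4/\delta}}{\alpha_{4+\delta}^{4/\delta}},\qquad
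h=g\sqrt\zeta .
\]
The constants below are universal. Without any optimization we may take
$C_1=2^{34}$, $C_2=2^{-18}$ and $C_3=2^9$.

\begin{theorem}\label{thm:nuclear}
Let $m\ge C_1frn$. The following holds with probability at least
$1-e^{-C_2mg^2}$. For every $M_0\in\Hn$ and every $\omega$ with
$\|\omega\|_{\ell_q}\le\eta$, each solution $M^\sharp$ of \eqref{eq:nuclear}
satisfies
\[
\|M_0-M^\sharp\|_F\le\frac{\|M_0^{r,c}\|_*}{\sqrt r}
+C_3\frac{\eta}{h\,m^{1/q}} .
\]
\end{theorem}

The same event serves for the semidefinite program.

\begin{theorem}\label{thm:psd}
Let $m\ge C_1frn$. The following holds with probability at least
$1-e^{-C_2mg^2}$. For every $M_0\succeq0$ and every $\omega$, each solution
$M^\sharp$ of \eqref{eq:psd} satisfies
\[
\|M_0-M^\sharp\|_F\le\frac{\|M_0^{r,c}\|_*}{\sqrt r}
+C_3\frac{\|\omega\|_{\ell_q}}{h\,m^{1/q}} .
\]
\end{theorem}

\begin{remark}[Comparison with \cite{HL}]
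These statements contain Theorems~1 and~2 of \cite{HL}, with the same $f,g,h$.
There, the constants in the sample size and in the noise term depend on
$\delta$. The failure probability for \eqref{eq:psd} also has the additional
terms $e^{-2n}+\frac1{10}m^{-\delta/4}+C(\delta)/m$.
\end{remark}

\begin{remark}[Four Moments]\label{rem:four}
Let $Y_i=|a_i|^2-1$ and
\begin{equation}\label{eq:theta}
\theta=\min\Big\{\frac{\zeta}{\alpha_4},\
\min_i\frac{(\E|Y_i|)^2}{\E Y_i^2}\Big\}\in(0,1].
\end{equation}
We prove both theorems with $\alpha_4<\infty$ in place of
$\alpha_{4+\delta}<\infty$, and with
$\big(\alpha_4/(\zeta\theta^2),\,\theta,\,\theta\sqrt\zeta\big)$ in place of
$(f,g,h)$. The extra $\delta$ is used only to compare the two triples, in
Lemma~\ref{lem:theta}. Thus $\mathcal{O}(rn)$ samples suffice for i.i.d.\
entries from any fixed law with a finite fourth moment, $\beta>1$ and
$\gamma<1$.
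\end{remark}

\section{Proof of Main Results}\label{sec:proof}

\subsection{Preliminaries}

\subsubsection{A Nuclear Norm Inequality}

All we need from convex geometry is the following consequence of the
decomposition of Recht, Fazel and Parrilo \cite{RFP}.

\begin{lemma}\label{lem:cone}
For all $M_0,\Delta\in\Hn$,
\[
\|\Delta\|_*\le\|M_0+\Delta\|_*-\|M_0\|_*+3\sqrt r\,\|\Delta\|_F
+2\|M_0^{r,c}\|_* .
\]
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto $\ker M_0^r$, and put
$\Delta_2=P\Delta P$, $\Delta_1=\Delta-\Delta_2$. Then $\Delta_1$ has rank at
most $2r$ and $\|\Delta_1\|_F\le\|\Delta\|_F$, so
$2\|\Delta_1\|_*\le3\sqrt r\|\Delta\|_F$. Since $M_0^r$ and $\Delta_2$ have
orthogonal ranges,
\begin{align*}
\|M_0+\Delta\|_*
&\ge\|M_0^r\|_*+\|\Delta_2\|_*-\|M_0^{r,c}\|_*-\|\Delta_1\|_*\\
&\ge\|M_0\|_*+\|\Delta\|_*-2\|M_0^{r,c}\|_*-2\|\Delta_1\|_* .\qedhere
\end{align*}
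\end{proof}

\subsubsection{Two Standard Tools}\label{sec:tools}

The first tool is symmetrization followed by the contraction principle
\cite[Section~6.1 and Theorem~4.12]{LT}. Both also underlie the small ball
method.

\begin{fact}\label{fact:contraction}
Let $\phi_1,\dots,\phi_m$ be independent integrable random vectors in a
Euclidean space, and let $\mT$ be a bounded subset of that space. Then
\[
\E\sup_{u\in\mT}\Big|\sum_{k}\big(|\langle\phi_k,u\rangle|
-\E|\langle\phi_k,u\rangle|\big)\Big|
\le4\,\E\sup_{u\in\mT}\Big|\sum_k\varepsilon_k\langle\phi_k,u\rangle\Big| .
\]
\end{fact}

The second is the exponential Efron--Stein inequality of Boucheron, Lugosi and
Massart \cite{BLM03}, a one-sided form of the bounded differences inequality.
Appendix~\ref{app} recalls its short proof.

\begin{fact}\label{fact:ES}
Let $F\ge0$ be a square-integrable function of independent random vectors
$\va_1,\dots,\va_m$. Let $F^{(k)}$ be its value when $\va_k$ is replaced by an
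independent copy $\va_k'$, and let $\E'$ denote expectation over the copies. If
$\sum_k\E'(F^{(k)}-F)_+^2\le V$ almost surely for a constant $V>0$, then
$\mathbb{P}(F<\E F-s)\le e^{-s^2/(4V)}$ for all $s>0$.
\end{fact}

\subsection{Quadratic Form}

For $M\in\Hn$ define
\[
N(M)=\|\va^*M\va\|_{L_2}.
\]
The next proposition collects everything that we use about the law of $\va$.
The variance computation in Step~1 is standard; compare \cite[Lemma~9]{KS}.
Step~3 uses the $2$-smoothness of $L_4$ along martingales, as in \cite{Pisier}.

\begin{proposition}\label{prop:quad}
With $v=\sqrt{2\alpha_4}$ and $\mu=\theta/64$, every $M\in\Hn$ satisfies
\begin{gather}
\E\,\va^*M\va=\Tr M,\qquad \Var(\va^*M\va)\le v^2\|M\|_F^2,\label{eq:Q1}\\
N(M)\ge\sqrt\zeta\,\|M\|_F,\label{eq:Q2}\\
\E|\va^*M\va|\ge\mu N(M).\label{eq:Q3}
\end{gather}
\end{proposition}

\begin{proof}
\textbf{Step 1. Orthogonal expansion.}
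Write $Z=\va^*M\va=\Tr M+\sum_{i\le j}T_{ij}$, where
\[
T_{ii}=M_{ii}Y_i,\qquad T_{ij}=2\Re(M_{ij}\overline{a_i}a_j)\quad(i<j).
\]
The term $T_{ij}$ depends only on $a_i,a_j$ and has mean zero in each of them.
Distinct terms are therefore orthogonal, since some variable occurs in exactly
one of the two. For $i<j$ we have
$\E T_{ij}^2=2|M_{ij}|^2+2\Re\big(M_{ij}^2\,\overline{\E a_i^2}\,\E a_j^2\big)$.
Hence
\[
\zeta M_{ii}^2\le\E T_{ii}^2\le\alpha_4M_{ii}^2,\qquad
2\zeta|M_{ij}|^2\le\E T_{ij}^2\le4|M_{ij}|^2\quad(i<j).
\]
Summing gives \eqref{eq:Q1} and \eqref{eq:Q2}.

\textbf{Step 2. A test function.}
Only the diagonal terms can fail to lie in $L_4$, so we replace them by bounded
ones. Let $W=\Tr M+\sum_{i\le j}S_{ij}$, where
\[
S_{ii}=M_{ii}\frac{\E Y_i^2}{\E|Y_i|}
\big(\operatorname{sgn}Y_i-\E\operatorname{sgn}Y_i\big),\qquad
S_{ij}=T_{ij}\quad(i<j).
\]
Again $S_{ij}$ has mean zero in each of its variables, and
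$\E T_{ij}S_{ij}=\E T_{ij}^2$ for all $i\le j$. Thus $\E ZW=N(M)^2$. Moreover,
by \eqref{eq:theta},
\begin{equation}\label{eq:terms}
\|S_{ii}\|_{L_4}^2\le4M_{ii}^2\frac{(\E Y_i^2)^2}{(\E|Y_i|)^2}
\le\frac4\theta\E T_{ii}^2,\qquad
\|S_{ij}\|_{L_4}^2\le4\alpha_4|M_{ij}|^2\le\frac4\theta\E T_{ij}^2 .
\end{equation}

\textbf{Step 3. Its fourth moment.}
Let $X,D\in L_4$ be real with $\E[D\,|\,X]=0$. Since $\E X^3D=0$ and
$4XD^3\le2X^2D^2+2D^4$,
\[
\|X+D\|_{L_4}^2\le\big(\E X^4+8\E X^2D^2+3\E D^4\big)^{1/2}
\le\|X\|_{L_4}^2+4\|D\|_{L_4}^2 .
\]
Apply this term by term to $D_j=S_{jj}+S_{1j}+\dots+S_{j-1,j}$, and then to
$W=\Tr M+D_1+\dots+D_n$. In both sums, each added term has mean zero in a
variable that has not yet appeared. With \eqref{eq:terms} we get
\[
\|W\|_{L_4}^2\le(\Tr M)^2+16\sum_{i\le j}\|S_{ij}\|_{L_4}^2
\le\frac{64}{\theta}N(M)^2 .
\]
To prove \eqref{eq:Q3} we may assume $N(M)=1$. H\"older's inequality with
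exponents $2,4,4$, applied to $|Z|^{1/2}\cdot|Z|^{1/2}\cdot|W|$, gives
\[
1=(\E ZW)^2\le\|Z\|_{L_1}\|Z\|_{L_2}\|W\|_{L_4}^2\le\frac{64}\theta\,\E|Z| .
\qedhere
\]
\end{proof}

The next lemma converts $\theta$ into the parameters of \cite{HL}.

\begin{lemma}\label{lem:theta}
Under \eqref{eq:hyp}, $\theta\ge g$ and $\alpha_4/(\zeta\theta^2)\le f$.
\end{lemma}

\begin{proof}
Let $K=\alpha_{4+\delta}^{4/(4+\delta)}\ge\alpha_4\ge1$. Then
$g=(\zeta/K)^{1+4/\delta}\le\zeta/\alpha_4$ and $f=K/(\zeta g^2)$. So it
suffices to show that $(\E|Y_i|)^2\ge g\,\E Y_i^2$. Put $p=2+\delta/2$. We have
$|x-1|^p\le1-x$ on $[0,1]$ and $|x-1|^p\le x^p-x$ on $[1,\infty)$. Hence
$|Y_i|^p\le|a_i|^{2p}-Y_i$, and $\E|Y_i|^p\le\alpha_{4+\delta}$. H\"older's
inequality $(\E Y_i^2)^{p-1}\le(\E|Y_i|)^{p-2}\,\E|Y_i|^p$, raised to the power
$4/\delta$, now yields
\[
(\E|Y_i|)^2\ge(\E Y_i^2)^{2+4/\delta}\,\alpha_{4+\delta}^{-4/\delta}
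\ge g\,\E Y_i^2 .\qedhere
\]
\end{proof}

\subsection{Signed Sample Covariance}

We now prove \eqref{eq:goal}. The entries of $\va$ need not be independent
here.

\begin{proposition}\label{prop:signed}
Suppose that $\va$ satisfies \eqref{eq:Q1} for all $M\in\Hn$, with some
$v\ge1$. If $m\ge n$, then
\[
\E\Big\|\sum_{k=1}^m\varepsilon_k\va_k\va_k^*\Big\|_{op}\le22\,v\sqrt{mn}.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1. The potential.}
Let $t=4v\sqrt m$. For $H\in\Hn$ define
\[
\Phi(H)=\min_{u>\lambda_{\max}(H)}
\Big\{u+t^2\Tr\big[(uI-H)^{-1}\big]\Big\}.
\]
The minimum is attained, because the expression tends to infinity at both ends
of the interval. Clearly $\Phi\ge\lambda_{\max}$ and
$\Phi(0)=2t\sqrt n=8v\sqrt{mn}$. Also, $\Phi$ is nondecreasing in the
semidefinite order and $\Phi(H+sI)=\Phi(H)+s$. In particular,
\begin{equation}\label{eq:crude}
\Phi(H-\va\va^*)\le\Phi(H),\qquad
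\Phi(H+\va\va^*)\le\Phi(H)+\|\va\|_{\ell_2}^2 .
\end{equation}

\textbf{Step 2. One update.}
Fix $H$, let $u$ be the minimizer, and put $R=t(uI-H)^{-1}\succ0$. The
derivative in $u$ vanishes, which says that $\Tr R^2=1$. Consequently
$\Tr R\le\sqrt n$ and $\|R^2\|_F\le\|R\|_F=1$. By \eqref{eq:Q1}, the
nonnegative variables $X_1=\va^*R\va$ and $X_2=\va^*R^2\va$ have variance at
most $v^2$, with $\E X_1\le\sqrt n\le t/4$ and $\E X_2=1$. Let
$\mathcal{E}=\{X_1>t/2\}$. The Cauchy--Schwarz and Chebyshev inequalities give
\[
\E X_1X_2\le\sqrt n+v^2\le2v^2\sqrt n,\qquad
\mathbb{P}(\mathcal{E})\le\frac{16v^2}{t^2}=\frac1m .
\]

Outside $\mathcal{E}$ we have $\va^*(uI-H)^{-1}\va\le1/2$, so
$uI-H-\varepsilon\va\va^*\succ0$ for both signs. We may therefore keep the same
$u$, and the Sherman--Morrison formula gives
\begin{equation}\label{eq:update}
\Phi(H+\varepsilon\va\va^*)-\Phi(H)
\le\frac{\varepsilon X_2}{1-\varepsilon X_1/t}.
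\end{equation}
The average of the right side over $\varepsilon=\pm1$ is
$\frac{X_1X_2/t}{1-X_1^2/t^2}\le2X_1X_2/t$.

On $\mathcal{E}$ we use \eqref{eq:crude}. By \eqref{eq:Q1} with $M=I$, the
variable $\|\va\|_{\ell_2}^2$ has mean $n$ and variance at most $v^2n$. Hence
\[
\E\big[\|\va\|_{\ell_2}^2\mathbf 1_{\mathcal{E}}\big]
\le n\,\mathbb{P}(\mathcal{E})+v\sqrt{n\,\mathbb{P}(\mathcal{E})}
\le2v\sqrt{n/m}.
\]
The two cases together give
\begin{equation}\label{eq:drift}
\E\,\Phi(H+\varepsilon\va\va^*)-\Phi(H)
\le\frac2t\,\E X_1X_2
+\frac12\E\big[\|\va\|_{\ell_2}^2\mathbf 1_{\mathcal{E}}\big]
\le2v\sqrt{n/m}.
\end{equation}

\textbf{Step 3. Summation.}
Now let $H=\sum_{k=1}^m\varepsilon_k\va_k\va_k^*$. Applying \eqref{eq:drift}
conditionally to each partial sum, we obtain
\[
\E\lambda_{\max}(H)\le\Phi(0)+2v\sqrt{mn}=10v\sqrt{mn}.
\]
The same bound holds for $-H$, which has the same law. The entry $H_{11}$ lies
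between the extreme eigenvalues, so
$\|H\|_{op}\le\lambda_{\max}(H)+\lambda_{\max}(-H)+|H_{11}|$. Finally,
$\E H_{11}^2=m\,\E|a_1|^4\le m(1+v^2)$, so $\E|H_{11}|\le2v\sqrt m$.
\end{proof}

\subsection{A Uniform Lower Bound}

\begin{proposition}\label{prop:lower}
Suppose that $\va$ satisfies \eqref{eq:Q1}--\eqref{eq:Q3} for all $M\in\Hn$,
with some $v\ge1$ and $\zeta,\mu\in(0,1]$. Let
$m\ge2^{21}v^2rn/(\zeta\mu^2)$. Then, with probability at least
$1-e^{-m\mu^2/64}$,
\begin{equation}\label{eq:event}
\|\mA(M)\|_{\ell_1}\ge\frac{m\mu}{4}N(M)\quad
\text{for all $M\in\Hn$ with }\|M\|_*\le6\sqrt{r/\zeta}\,N(M).
\end{equation}
\end{proposition}

\begin{proof}
The set $\mT=\{M\in\Hn:N(M)=1,\ \|M\|_*\le6\sqrt{r/\zeta}\}$ is compact, and by
\eqref{eq:Q2} it contains a matrix of rank one. By homogeneity,
\eqref{eq:event} says that
\[
F:=\min_{M\in\mT}\sum_{k=1}^m|\va_k^*M\va_k|\ge\frac{m\mu}4 .
\]
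Use \eqref{eq:Q3}, Fact~\ref{fact:contraction} with $\phi_k=\va_k\va_k^*$, and
the duality of the nuclear and operator norms. Since $m\ge n$ and
$1056^2\le2^{21}$, Proposition~\ref{prop:signed} gives
\[
\E F\ge m\mu-24\sqrt{r/\zeta}\;
\E\Big\|\sum_k\varepsilon_k\va_k\va_k^*\Big\|_{op}
\ge m\mu-528\,v\sqrt{mrn/\zeta}\ge\frac{m\mu}2 .
\]
Next fix $\va_1,\dots,\va_m$ and a minimizer $M\in\mT$. Testing $F^{(k)}$ with
this $M$ shows that $F^{(k)}-F\le|(\va_k')^*M\va_k'|$. Thus
$\E'(F^{(k)}-F)_+^2\le N(M)^2=1$. Fact~\ref{fact:ES} with $V=m$ and $s=m\mu/4$
finishes the proof.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:nuclear} and~\ref{thm:psd}}
\label{sec:end}

Assume that \eqref{eq:event} holds. Let $M^\sharp$ solve either program, and
put $\Delta=M^\sharp-M_0$ and $\sigma=\|M_0^{r,c}\|_*$. In the case of
\eqref{eq:psd}, set $\eta=\|\omega\|_{\ell_q}$. In both cases $M_0$ is feasible
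and $\|\mA(M^\sharp)-y\|_{\ell_q}\le\eta$, so
\[
\|\mA(\Delta)\|_{\ell_1}\le m^{1-1/q}\|\mA(\Delta)\|_{\ell_q}
\le2m^{1-1/q}\eta .
\]
The difference $\|M^\sharp\|_*-\|M_0\|_*$ is at most $0$ for
\eqref{eq:nuclear}. For \eqref{eq:psd} it equals
$\Tr\Delta=\E\,\va^*\Delta\va$, because both matrices are positive
semidefinite. In either case it is at most $N(\Delta)$. Lemma~\ref{lem:cone}
and \eqref{eq:Q2} therefore give
\[
\|\Delta\|_*\le4\sqrt{r/\zeta}\,N(\Delta)+2\sigma .
\]
If $\sigma\le\sqrt{r/\zeta}\,N(\Delta)$, then \eqref{eq:event} applies to
$\Delta$ and yields $N(\Delta)\le8\eta/(\mu m^{1/q})$. Otherwise
$N(\Delta)<\sigma\sqrt{\zeta/r}$. By \eqref{eq:Q2},
\begin{equation}\label{eq:final}
\|\Delta\|_F\le\max\Big\{\frac{\sigma}{\sqrt r},\
\frac{8\eta}{\mu\sqrt\zeta\,m^{1/q}}\Big\}.
\end{equation}

It remains to insert $v^2=2\alpha_4$ and $\mu=\theta/64$ from
Proposition~\ref{prop:quad}. By Proposition~\ref{prop:lower}, the event
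\eqref{eq:event} has probability at least $1-\exp(-2^{-18}m\theta^2)$ once
$m\ge2^{34}\alpha_4rn/(\zeta\theta^2)$. The second term in \eqref{eq:final}
equals $2^9\eta/(\theta\sqrt\zeta\,m^{1/q})$. This is the statement of
Remark~\ref{rem:four}, and Lemma~\ref{lem:theta} turns it into
Theorems~\ref{thm:nuclear} and~\ref{thm:psd}.\qed

\section{Complex Projective \texorpdfstring{$4$}{4}-Designs}\label{sec:design}

A random unit vector $w\in\C^n$ is drawn from a complex projective $4$-design
if $\E(ww^*)^{\otimes4}$ is the same as for the uniform law on the sphere. The
argument above used only \eqref{eq:Q1}--\eqref{eq:Q3}, so it also gives the
design theorem of \cite{HL}, now with exponentially small failure probability
for both programs.

\begin{corollary}
Let $\va=\sqrt[4]{n(n+1)}\,w$, with $w$ drawn from a $4$-design. Then the
conclusions of Theorems~\ref{thm:nuclear} and~\ref{thm:psd} hold with
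$f=g=h=1$.
\end{corollary}

\begin{proof}
Multiplying $\mA$ by a factor larger than one only improves the error bounds,
so we may take $\va=\sqrt n\,w$. For $j\le4$, the standard formula for moments
on the sphere (see, e.g., \cite{KRT}) reads
\[
\E(\va^*M\va)^j=\frac{n^j}{n(n+1)\cdots(n+j-1)}
\sum_{\pi\in\mathfrak S_j}\ \prod_{c\text{ cycle of }\pi}\Tr\big(M^{|c|}\big),
\]
where $M^{|c|}$ is a matrix power. Let $s=((\Tr M)^2+\|M\|_F^2)^{1/2}$. The
cases $j=1,2$ give $\E\,\va^*M\va=\Tr M$ and $N(M)^2=\frac n{n+1}s^2$. Hence
\eqref{eq:Q1} and \eqref{eq:Q2} hold with $v=1$ and $\zeta=1/2$. For $j=4$ each
product is at most $s^4$, so $\E(\va^*M\va)^4\le24N(M)^4$. H\"older's
inequality then gives \eqref{eq:Q3} with $\mu=1/5$. Now apply
Proposition~\ref{prop:lower} and \eqref{eq:final}.
\end{proof}

\section{Stability of Phase Retrieval}\label{sec:pr}

The stability theorem of \cite{HL} follows from \eqref{eq:event} with $r=1$.
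For $x,z\in\C^n$ let
$\operatorname{dist}(x,z)=\min_{|\lambda|=1}\|\lambda x-z\|_{\ell_2}$.

\begin{corollary}
In the setting of Section~\ref{sec:main}, let $m\ge C_1fn$. With probability at
least $1-e^{-C_2mg^2}$, all $x,z\in\C^n$ satisfy
\[
\|\mA(xx^*)-\mA(zz^*)\|_{\ell_q}
\ge2^{-9}h\,m^{1/q}\operatorname{dist}^2(x,z).
\]
\end{corollary}

\begin{proof}
The matrix $M=xx^*-zz^*$ has $\|M\|_*\le\sqrt2\|M\|_F$. So \eqref{eq:Q2},
\eqref{eq:event} and $\mu\ge g/64$ give
$\|\mA(M)\|_{\ell_q}\ge2^{-8}h\,m^{1/q}\|M\|_F$. With
$b=\|x\|_{\ell_2}^2+\|z\|_{\ell_2}^2$ and $c=2|x^*z|\le b$, we have
$2\|M\|_F^2\ge b^2-c^2\ge(b-c)^2=\operatorname{dist}^4(x,z)$.
\end{proof}

\appendix

\section{Proof of Fact~\ref{fact:ES}}\label{app}

This is the entropy method of \cite{BLM03}. Let $\lambda>0$,
$G=e^{-\lambda F}$ and $\Ent G=\E[G\log G]-\E G\log\E G$. A subscript $k$
indicates integration over $\va_k$ only. By Jensen's inequality and the
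exchangeability of $\va_k$ and $\va_k'$,
\begin{align*}
\Ent_kG\le\operatorname{Cov}_k(G,\log G)
&=\lambda\,\E_k\E'\big[(e^{-\lambda F}-e^{-\lambda F^{(k)}})
(F^{(k)}-F)_+\big]\\
&\le\lambda^2\,\E_k\big[G\,\E'(F^{(k)}-F)_+^2\big].
\end{align*}
Entropy is subadditive: $\Ent G\le\sum_k\E\Ent_kG$ \cite[Chapter~4]{BLM13}.
Hence $\Ent G\le\lambda^2V\,\E G$. For
$\psi(\lambda)=\log\E e^{-\lambda(F-\E F)}$ this reads
$(\psi(\lambda)/\lambda)'\le V$. Since $\psi(\lambda)/\lambda\to0$ as
$\lambda\downarrow0$, we get $\psi(\lambda)\le V\lambda^2$. Markov's inequality
with $\lambda=s/(2V)$ gives the claim.\qed

\end{document}
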